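\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Opt}{\mathcal{X}^*}
\newcommand{\Stall}{\mathcal{S}}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Distributed Disaggregation of Regulation Signals: A Counterexample,
  a Correction, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Aggregators that provide frequency regulation must divide the requested
  power among themselves at least cost. Srivastava, Chang, and Cort\'es
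  proposed continuous-time distributed dynamics for this task and stated
  that they find the optimizers of a penalized dispatch problem whenever
  the penalty parameter is large. We show that this statement is false: in
  an example with two aggregators and quadratic costs, the recommended
  initialization is a non-optimal equilibrium for every large penalty. We
  then prove the stated conclusion after one change to the algorithm, in
  which each aggregator adds a positive multiple of its local price to the
  number it broadcasts. For convex costs that are bounded below, a strongly
  connected weight-balanced digraph, and the original conditions on the
  initialization, every Filippov solution approaches the optimizers with an
  $O(1/t)$ optimality gap, for all positive penalties and gains. The proof
  consists of one energy estimate and one use of convexity. Under the same
  assumptions, the estimate also gives a necessary and sufficient condition
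  for the unmodified algorithm to be correct.
\end{abstract}

\section{Introduction}
Distributed energy resources can take part in frequency regulation through
aggregators. Every few seconds, the regional transmission organization
(RTO) requests an amount of power, which the aggregators, or distributed
energy resource providers (DERPs), have to share within their capacity and
ramp limits. The work~\cite{SCC} writes this RTO-DERP coordination problem
as an unconstrained problem with exact penalties, and addresses it by
combining subgradient descent with dynamic average consensus. Its main
theorem asserts convergence to the optimizers. This paper originates in the
search for a simpler proof of that theorem. As stated, the theorem is false,
so we cannot prove it at full strength. We give a counterexample instead,
together with a short proof for a corrected algorithm.

\emph{Literature Review:} The closest work is~\cite{SCC} itself, whose
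consensus estimator comes from~\cite{KCM}. We know of no other proof or
correction of its theorem. Our references are to the arXiv text, which we
have not compared with the journal version. From~\cite{SCC} we take the
coordinate $\eta$ used below, the conservation law for the mismatch
estimates, and the idea of including the positive parts of these estimates
in a Lyapunov function. Equalizing marginal costs through a Laplacian, which
is what our correction amounts to, is a classical idea, see
e.g.,~\cite{XB}. The work~\cite{CC} combines it with dynamic average
consensus on weight-balanced digraphs, and proves convergence for smooth
convex costs under an inequality on the gains, using a refined invariance
principle. The algorithm in~\cite{NLL}, whose agents also transmit sums of
local variables, handles nonsmooth costs under strong convexity and gain
conditions. That sliding solutions can spoil discontinuous consensus
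protocols is pointed out in~\cite{WECS}. Our analysis also uses two standard
devices: balanced averaging does not increase a sum $\sum_i p(z_i)$ with $p$
convex, and bounding an optimality gap by the square root of its rate of
decrease gives an $O(1/t)$ estimate, as for gradient descent~\cite{YN}.

\emph{Statement of Contributions:} Throughout, the costs are convex and
bounded below, the digraph is strongly connected and weight-balanced, and
the initial conditions are those required in~\cite{SCC}. Our first
contribution is a counterexample to the main theorem of~\cite{SCC}, which
does not depend on whether its discontinuity is read literally or in the
sense of Filippov. Our second contribution is a corrected algorithm, with
the same states and one scalar broadcast per aggregator, whose Filippov
solutions approach the optimizers of the penalized problem for all positive
parameters. The proof covers the capacity and ramp penalties, which the
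argument in~\cite{SCC} leaves out. It needs no case analysis, set-valued Lie
derivative, invariance principle, or large parameter. Our third contribution
is to identify exactly the problem instances on which the unmodified
algorithm is correct. All results concern continuous time, and we make no
claim about the discretized simulations in~\cite{SCC}.

\section{Preliminaries}\label{sec:prelims}
We collect here the notation and the textbook facts on which the proofs
rely.

\emph{Notation:} We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean
and $\ell_1$ norms, $[s]^+=\max\{s,0\}$, and $\one$, $\zero$ for the
constant vectors with entries $1$ and $0$. The orthogonal projection of
$\real^N$ onto $\one^\perp$ is $\Pi$.

\emph{Graph Theory:} A digraph $\G$ on $N\ge2$ vertices with weights
$\A_{ij}\ge0$ has Laplacian given by
$(\Lap y)_i=\sum_j\A_{ij}(y_i-y_j)$. It is weight-balanced if
$\one^\top\Lap=\zero^\top$. If it is also strongly connected, there is
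$\lambda>0$ such that, for all $y\in\real^N$,
\begin{equation}\label{eq:gap}
  y^\top\Lap y=\tfrac12\sum_{i,j}\A_{ij}(y_i-y_j)^2\ge\lambda\|\Pi y\|^2 .
\end{equation}

\emph{Convex Analysis:} A convex function $g:\real^n\to\real$ is locally
Lipschitz. Its subdifferential $\partial g$ is locally bounded, has closed
graph, and takes nonempty compact convex values~\cite{RTR}. If $y$ is a
locally absolutely continuous curve, then so is $g\circ y$, and for almost
every $t$,
\begin{equation}\label{eq:chain}
  \tfrac{d}{dt}g(y(t))=\zeta^\top\dot y(t)
  \quad\text{for all }\zeta\in\partial g(y(t)).
\end{equation}
Indeed, $s\mapsto g(y(s))-\zeta^\top y(s)$ has a minimum at $s=t$,
so~\eqref{eq:chain} holds wherever $y$ and $g\circ y$ are both
differentiable.

\emph{Differential Inclusions:} A solution of $\dot y\in H(y)$ is a locally
absolutely continuous curve satisfying the inclusion almost everywhere.
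Suppose $H$ is locally bounded, has closed graph, and takes nonempty compact
convex values. Then a solution starts from every point, and every bounded
maximal solution is defined on $[0,\infty)$, cf.~\cite[\S7]{AFF}. We always
consider maximal solutions.

\section{RTO-DERP Coordination Problem}\label{sec:problem}
We recall the problem and the algorithm of~\cite{SCC}, and then show how the
algorithm fails.

\subsection{Problem Statement}
Aggregator $i\in\{1,\dots,N\}$ provides power $x_i$ at cost $f_i(x_i)$. Its
capacity and ramp limits together define a compact interval $[a_i,b_i]$. The
RTO requests $x_r$, and $\Delta x=x_r-\one^\top x$ is the mismatch. Given
$\mu,\mu_2>0$, the goal is to solve
\begin{equation}\label{eq:problem}
  \min_{x\in\real^N}\; f^p(x)=F(x)+\mu[\Delta x]^+,
\end{equation}
where $F$, called $f^{\mu_2}$ in~\cite{SCC}, is
\begin{equation*}
  F(x)=\sum_{i=1}^N\Big(f_i(x_i)+\mu_2[x_i-b_i]^++\mu_2[a_i-x_i]^+\Big).
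\end{equation*}
Our standing assumptions are as follows.

\textbf{[A1]:} Each $f_i:\real\to\real$ is convex and bounded below.

\textbf{[A2]:} The communication digraph $\G$ is strongly connected and
weight-balanced.

The costs in~\cite{SCC} are convex and nonnegative, and we require neither
differentiability nor strict convexity. By [A1], $F$ and $f^p$ are convex,
bounded below, and radially unbounded. Hence~\eqref{eq:problem} has a finite
optimal value $f^*$ and a nonempty compact set $\Opt$ of optimizers.

\subsection{Review of the Algorithm}
Aggregator $i$ keeps an estimate $z_i$ of $\Delta x/N$ and an auxiliary
state $v_i$. It uses the price $u_i=\mu$ if $z_i>0$ and $u_i=0$ if $z_i<0$.
With
\begin{equation*}
  P(z)=\mu\sum_{i=1}^N[z_i]^+,
\end{equation*}
this rule reads $u\in\partial P(z)$, where $u_i$ ranges over $[0,\mu]$ if
$z_i=0$. Let $e$ be the coordinate vector of the one aggregator that knows
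$x_r$. For $\beta,\nu>0$ and $\gamma\ge0$, consider the inclusion
\begin{subequations}\label{eq:dyn}
  \begin{align}
    \dot x&=u-\xi,\qquad \xi\in\partial F(x),\quad u\in\partial P(z),
    \label{eq:x}\\
    \dot z&=-\nu z-\beta\Lap(z+\gamma u)-v+\nu(x_re-x)-\dot x,
    \label{eq:z}\\
    \dot v&=\nu\beta\Lap(z+\gamma u).\label{eq:v}
  \end{align}
\end{subequations}
The algorithm $\psi_{\text{gdac}}$ of~\cite{SCC} is the case $\gamma=0$, and
our correction is to take $\gamma>0$. Each entry of $(\xi,u)$ depends on its
own state coordinate, so~\eqref{eq:dyn} is the Filippov
regularization~\cite{AFF,JC} of the corresponding discontinuous equations.
Its right-hand side is an affine function of the state plus a linear image
of $\partial F(x)\times\partial P(z)$, and therefore has the properties
listed in Section~\ref{sec:prelims}. We call a solution \emph{admissible} if
\begin{equation}\label{eq:init}
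  \one^\top v(0)=0,\qquad \one^\top z(0)=\Delta x(0).
\end{equation}

The main theorem of~\cite[Section V]{SCC} is the following claim: for
$\gamma=0$, under [A2] and~\eqref{eq:init}, there is $\bar\mu<\infty$ such
that the dynamics find the optimizers of~\eqref{eq:problem} for every
$\mu\ge\bar\mu$. The initialization recommended there is
$(x,z,v)=(x_re,\zero,\zero)$.

\subsection{Limitations of the Algorithm}
The next result disproves this claim. Its proof, like all the others, is in
the Appendix.

\begin{proposition}\longthmtitle{Failure of the unmodified
    dynamics}\label{prop:counter}
  Let $N=2$, $\A_{12}=\A_{21}=1$, $f_1(s)=f_2(s)=s^2/2$,
  $[a_1,b_1]=[-2,2]$, $[a_2,b_2]=[-1,1]$, $x_r=1$, and $e=(1,0)$. Let
  $\gamma=0$, $\mu\ge1$, and $\mu_2,\beta,\nu>0$. Then
  $\Opt=\{(\frac12,\frac12)\}$, and:
  \begin{enumerate}
  \item[(i)] the only solution starting at $(x_re,\zero,\zero)$ is
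    constant, with $x\equiv(1,0)$. This equilibrium is Lyapunov stable
    among admissible solutions;
  \item[(ii)] if $\mu\le1+\mu_2$, there is a smooth admissible solution
    with $x\equiv(0,1)$ along which no entry of $z$ ever vanishes.
  \end{enumerate}
\end{proposition}

\begin{remark}\longthmtitle{Other readings of the discontinuity}
  Literally, \cite{SCC} sets $u_i=0$ when $z_i=0$. Every solution in that
  sense also solves~\eqref{eq:dyn}. The unique solution in (i) has $z=\zero$
  and $u=(1,0)$, so under the literal reading no solution starts from the
  recommended point. The solution in (ii) does not depend on any convention
  at $z_i=0$, and its hypothesis includes the values $\mu=1000$,
  $\mu_2=1100$ used in~\cite{SCC}.\hfill$\bullet$
\end{remark}

\begin{remark}\longthmtitle{The gap in the original argument}
  A point with $\Delta x=0$ is optimal iff $\partial F(x)$ meets the
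  \emph{segment} $\{s\one\mid0\le s\le\mu\}$. For it to be an equilibrium
  with $z=\zero$ and $\gamma=0$, it suffices that $\partial F(x)$ meets the
  \emph{cube} $[0,\mu]^N$, because nothing forces the prices to agree. The
  proof in~\cite{SCC} takes the set-valued Lie derivative of its Lyapunov
  function to be empty at such points. In fact, it contains $0$ at every
  equilibrium, optimal or not.\hfill$\bullet$
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
With $\gamma>0$, aggregator $i$ broadcasts $z_i+\gamma u_i$ in place of
$z_i$, and nothing else changes. We analyze both algorithms with the
coordinate $\eta=\nu(x+z-x_re)+v$ and the energy
\begin{equation}\label{eq:energy}
  E=F(x)+P(z)+\frac{2\mu}{\nu}\|\eta\|_1-f^*.
\end{equation}
The Lyapunov function in~\cite{SCC} contains both $\mu[\Delta x]^+$ and
$P(z)$. Keeping only the latter makes the cross terms in the derivative
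combine into a square.

\begin{lemma}\longthmtitle{Energy decay}\label{lem:energy}
  Assume \textnormal{[A1]--[A2]}, and let $\mu,\mu_2,\beta,\nu>0$ and
  $\gamma\ge0$. Every admissible solution of~\eqref{eq:dyn} is bounded and
  defined on $[0,\infty)$. It satisfies $\eta(t)=\eta(0)\exp(-\nu t)$,
  $\one^\top z=\Delta x$, and $E\ge f^p(x)-f^*\ge0$. Moreover,
  $\dot E\le-D$ almost everywhere, where
  \begin{equation}\label{eq:D}
    D=\|\dot x\|^2+\beta\gamma\lambda\|\Pi u\|^2+\mu\|\eta\|_1 .
  \end{equation}
\end{lemma}

The middle term of~\eqref{eq:D} measures the disagreement among the prices.
It is absent from the original algorithm, and restoring it gives our main
result.

\begin{theorem}\longthmtitle{Convergence of the corrected dynamics to the
    optimizers}\label{thm:main}
  Assume \textnormal{[A1]--[A2]}, and let $\mu,\mu_2,\beta,\nu,\gamma>0$.
  For every admissible solution of~\eqref{eq:dyn} there is $C<\infty$ such
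  that
  \begin{equation*}
    f^p(x(t))-f^*\le C/t\qquad\text{for all }t>0 .
  \end{equation*}
  In particular, the distance from $x(t)$ to $\Opt$ tends to zero.
\end{theorem}

To describe what remains true for $\gamma=0$, define
\begin{equation*}
  \Stall=\{x\in\real^N\mid\Delta x=0,\;
  \partial F(x)\cap[0,\mu]^N\neq\emptyset\}.
\end{equation*}

\begin{proposition}\longthmtitle{Limit points of the unmodified
    dynamics}\label{prop:original}
  Assume \textnormal{[A1]--[A2]}, and let $\mu,\mu_2,\beta,\nu>0$ and
  $\gamma=0$. Along every admissible solution of~\eqref{eq:dyn}, $x(t)$
  approaches $\Opt\cup\Stall$. Every point of $\Stall$ is the $x$-component
  of a constant admissible solution. Consequently, $x(t)$ approaches $\Opt$
  along all admissible solutions if and only if $\Stall\subseteq\Opt$.
\end{proposition}

\begin{remark}\longthmtitle{When the original claim holds}
  Suppose the request is out of reach, $x_r>\sum_ib_i$, and
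  $\mu_2>\mu-\min\partial f_i(b_i)$ for all $i$. Any $x$ with $\Delta x=0$
  has $x_i>b_i$ for some $i$, and then $\xi_i>\mu$ for all
  $\xi\in\partial F(x)$. Thus $\Stall=\emptyset$, and the unmodified
  algorithm is correct. In general, raising $\mu$ with the other data fixed
  can only enlarge $\Stall$.\hfill$\bullet$
\end{remark}

\section{Conclusions}
The convergence theorem of~\cite{SCC} fails because agreement among the
mismatch estimates does not imply agreement among the prices they generate.
For convex costs bounded below and strongly connected weight-balanced
digraphs, adding the prices to the broadcast signal makes all admissible
solutions approach the optimizers, with no tuning of the parameters. The
behavior of discretizations of the corrected dynamics remains to be studied.

\appendix
We start with the energy estimate and the main theorem, whose proofs do not
depend on the two propositions.

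\subsection*{Proof of Lemma~\ref{lem:energy}}
Equation~\eqref{eq:z} can be written as
\begin{equation}\label{eq:sum}
  \dot x+\dot z=-\beta\Lap(z+\gamma u)-\eta ,
\end{equation}
and together with~\eqref{eq:v} it gives $\dot\eta=-\nu\eta$. Weight balance
and~\eqref{eq:init} give $\one^\top v\equiv0$, so
$\one^\top\eta=\nu(\one^\top z-\Delta x)$. This quantity vanishes at $t=0$,
hence always. Therefore $P(z)\ge\mu[\one^\top z]^+=\mu[\Delta x]^+$, and
$E\ge f^p(x)-f^*$.

Since $u_i$ is a subgradient of $\mu[\,\cdot\,]^+$ at $z_i$, and $\G$ is
weight-balanced,
\begin{align*}
  u^\top\Lap z&=\sum_{i,j}\A_{ij}u_i(z_i-z_j)\\
  &\ge\mu\sum_{i,j}\A_{ij}\big([z_i]^+-[z_j]^+\big)=0 .
\end{align*}
Using~\eqref{eq:chain}, then $\xi=u-\dot x$, and then~\eqref{eq:sum},
\begin{align*}
  \tfrac{d}{dt}\big(F(x)&+P(z)\big)=\xi^\top\dot x+u^\top\dot z\\
  &=-\|\dot x\|^2+u^\top(\dot x+\dot z)\\
  &=-\|\dot x\|^2-\beta u^\top\Lap z-\beta\gamma u^\top\Lap u-u^\top\eta\\
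  &\le-\|\dot x\|^2-\beta\gamma\lambda\|\Pi u\|^2+\mu\|\eta\|_1 ,
\end{align*}
where the last step also uses~\eqref{eq:gap} and $u\in[0,\mu]^N$. The
$\eta$-term of~\eqref{eq:energy} has derivative $-2\mu\|\eta\|_1$, so
$\dot E\le-D$.

In particular, $E\le E(0)$. As $F$ is radially unbounded and bounded below,
$x$ and $P(z)$ are bounded. The entries of $z$ are thus bounded above, and
their sum $\Delta x$ is bounded, so $z$ is bounded. So is
$v=\eta-\nu(x+z-x_re)$. The solution is therefore defined on $[0,\infty)$.
\hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:main}}
Fix $x^*\in\Opt$ and put $z^*=(x_r-\one^\top x^*)e$, so that
$F(x^*)+P(z^*)=f^*$. The vector $w=x+z-x^*-z^*$ satisfies
$\one^\top w=\one^\top z-\Delta x=0$. By convexity, for almost every $t$,
\begin{align*}
  F(x)+P(z)-f^*&\le\xi^\top(x-x^*)+u^\top(z-z^*)\\
  &=-\dot x^\top(x-x^*)+(\Pi u)^\top w .
\end{align*}
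By Lemma~\ref{lem:energy}, $x-x^*$, $w$, and $\eta$ are bounded. Hence, for
some constant $K>0$,
\begin{equation*}
  0\le E\le K\big(\|\dot x\|+\|\Pi u\|+\|\eta\|_1^{1/2}\big).
\end{equation*}
Because $\gamma>0$, each of the three terms is at most a constant times
$\sqrt D$. Thus $E^2\le CD$ for some $C>0$, and $\dot E\le-E^2/C$. If
$E(t)>0$, then $E\ge E(t)$ on $[0,t]$, and integrating
$\frac{d}{dt}(1/E)\ge1/C$ gives $E(t)\le C/t$. This bound is trivial if
$E(t)=0$. We conclude that $f^p(x(t))-f^*\le E(t)\le C/t$. Since $x$ is
bounded and $f^p$ is continuous, $x(t)$ approaches $\Opt$.
\hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:original}}
If $x\in\Stall$, take $z=\zero$, $v=\nu(x_re-x)$, and
$u=\xi\in\partial F(x)\cap[0,\mu]^N$. The right-hand sides of~\eqref{eq:dyn}
vanish and~\eqref{eq:init} holds, which gives the constant solution.

Now take any admissible solution. By Lemma~\ref{lem:energy}, $\dot x$ and
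$\eta$ are square integrable on $[0,\infty)$. For $y=\Pi z$,
\eqref{eq:sum} and~\eqref{eq:gap} give
\begin{align*}
  \tfrac{d}{dt}\|y\|^2&=-2\beta y^\top\Lap y-2y^\top(\dot x+\eta)\\
  &\le-\beta\lambda\|y\|^2+\|\dot x+\eta\|^2/(\beta\lambda),
\end{align*}
so $y$ is square integrable too. Let $x(t_k)\to\bar x$ with $t_k\to\infty$.
The integral of $\|\dot x\|^2+\|y\|^2$ over $[t_k,t_k+1]$ tends to zero. We
can therefore pick $s_k$ in this interval, at which~\eqref{eq:dyn} holds,
such that $\dot x(s_k)\to\zero$ and $y(s_k)\to\zero$. By the Cauchy--Schwarz
inequality, $x(s_k)\to\bar x$. As $\one^\top z=\Delta x$, we get
$z(s_k)\to\bar z=(\Delta\bar x/N)\one$, where
$\Delta\bar x=x_r-\one^\top\bar x$. Along a subsequence,
$u(s_k)\to\bar u$, and then $\xi(s_k)\to\bar u$ by~\eqref{eq:x}. The
subdifferentials have closed graphs, so
\begin{equation*}
  \bar u\in\partial F(\bar x)\cap\partial P(\bar z).
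\end{equation*}
If $\Delta\bar x=0$, this says that $\bar x\in\Stall$. Otherwise, $\bar u$
equals $\mu\one$ or $\zero$ according to the sign of $\Delta\bar x$, so
$-\bar u$ is the gradient of $x\mapsto\mu[\Delta x]^+$ at $\bar x$. Then
$\zero\in\partial f^p(\bar x)$ and $\bar x\in\Opt$. All limit points of the
bounded curve $x$ thus lie in $\Opt\cup\Stall$. The stated equivalence
follows from this and the constant solutions, since $\Opt$ is closed.
\hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:counter}}
At $(\frac12,\frac12)$ we have $\Delta x=0$ and $\nabla F=\frac12\one$ with
$\frac12\in[0,\mu]$. This point is therefore optimal, and it is the only
optimizer by strict convexity.

(i) The point $(e,\zero,\zero)$ is an equilibrium, with $u=\xi=e$.
Along an admissible solution, put $w=x+z-e$. Then $\one^\top w=0$, so
$\Lap^\top w=2w$. As long as $\|x-e\|<1$, the allocation $x$ is interior to
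the box, and $\xi=x=e+w-z$. By~\eqref{eq:sum} and~\eqref{eq:x},
\begin{equation*}
  \dot w=-\beta\Lap z-\eta,\qquad \dot z=\dot w-(u-e)+w-z .
\end{equation*}
Since $u\in\partial P(z)$ and $e\in\partial P(\zero)$, monotonicity gives
$z^\top(u-e)\ge0$. Let $Q=\|z\|^2+\|w\|^2/(2\beta)$. In its derivative, the
terms $z^\top w$ and $-\frac12w^\top\Lap z$ cancel, leaving
\begin{align*}
  \tfrac12\dot Q&=-\beta z^\top\Lap z-z^\top(u-e)-\|z\|^2
  -\eta^\top\Big(z+\frac{w}{2\beta}\Big)\\
  &\le c\,\|\eta\|\sqrt Q,\qquad c=\sqrt{1+1/(2\beta)} .
\end{align*}
Integrating the resulting bound on the derivative of $\sqrt{Q+\epsilon}$
and letting $\epsilon\downarrow0$, we obtain
\begin{equation}\label{eq:stable}
  \sqrt{Q(t)}\le\sqrt{Q(0)}+c\,\|\eta(0)\|/\nu .
\end{equation}
Note that $\|x-e\|=\|w-z\|\le\sqrt{(1+2\beta)Q}$. If the right-hand side
of~\eqref{eq:stable} is less than $(1+2\beta)^{-1/2}$, then by continuity
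$\|x-e\|$ never reaches $1$, and~\eqref{eq:stable} holds for all $t$.
Together with $v=\eta-\nu w$, this proves stability. At the initial point
$(e,\zero,\zero)$ we have $Q(0)=0$ and $\eta(0)=\zero$, so $Q\equiv0$ and
the solution is constant.

(ii) Take $x\equiv(0,1)$, $z(t)=\exp(-2\beta t)\,(-1,1)$, and
$v=\nu(e-x-z)$. Then~\eqref{eq:init} holds and $u\equiv(0,\mu)$. Since
$\partial F(x)=\{0\}\times[1,1+\mu_2]$ contains $u$,
equation~\eqref{eq:x} holds with $\xi=u$. Equations~\eqref{eq:z}
and~\eqref{eq:v} reduce to $\dot z=-\beta\Lap z$ and
$\dot v=-\nu\dot z$, which hold because $\Lap z=2z$.
\hfill$\blacksquare$

\end{document}
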